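# Sharp Divergence Theorems for a Shrinking Projection Scheme for Split Equality Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niu, Zhou, Zhang and Qin proposed a shrinking projection scheme for the split equality fixed point problem with uniformly Lipschitzian $\{l_n\}$-quasi-asymptotically pseudo-contractive mappings. They stated that it converges strongly when $\sum(l_n-1)<\infty$. We show that this is false and find the exact condition. If the operator $A$ in the constraint $Ax=By$ has an infinite-dimensional kernel, the scheme converges for all admissible data if and only if $l_n=1$ for every $n$. Once a single $l_m$ exceeds $1$, there are data for which every iterate is uniquely determined, no subsequence converges strongly, and no weak cluster point is a solution. For the uncoupled problem with constant parameters, $l_n\le 5/4$ and contractions with a small Lipschitz constant, we locate the threshold between convergence and divergence, apart from borderline cases. It lies at an explicit geometric rate. In finite dimensions a subsequence always converges to the nearest solution, although the whole sequence need not.

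**Keywords:** Split equality fixed point problems; quasi-asymptotically pseudo-contractive mappings; shrinking projection; nonconvex cuts; counterexamples

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear, and let $T$ and $S$ be self-mappings of $H_1$ and $H_2$. The split equality fixed point problem asks for a point of

$$\Omega=\{(x,y)\in F(T)\times F(S): Ax=By\}. \tag{1.1}$$

It grew out of the split feasibility problem of Censor and Elfving [1] through the work of Moudafi [2]. In 2015, Chang, Wang and Qin [3] treated Lipschitzian quasi-pseudo-contractive mappings and obtained strong convergence under semi-compactness.

A standard way to avoid compactness is the shrinking projection method of Takahashi, Takeuchi and Kubota [4], which projects the starting point onto a decreasing intersection of half-spaces. In 2016, Tang et al. applied such cuts to (1.1); see [7, Section 1]. For asymptotically nonexpansive mappings the cuts need a tolerance. Kim and Xu [5] used an additive tolerance on a bounded domain, which keeps the cuts convex. In 2015, Zhang, Wang, Ma and Qin [6] used a multiplicative one:

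$$\begin{aligned}
&z_n=x_n+\gamma A^*(T_2^n-I)Ax_n,\qquad y_n=\alpha_nz_n+(1-\alpha_n)T_1^nz_n,\\
&C_{n+1}=\{v\in C_n:\|y_n-v\|\le k_n\|z_n-v\|,\ \|z_n-v\|\le k_n\|x_n-v\|\},\\
&x_{n+1}=P_{C_{n+1}}x_1 .
\end{aligned}\tag{1.2}$$

In 2018, Niu, Zhou, Zhang and Qin [7] carried this device over to (1.1) with uniformly $L$-Lipschitzian $\{l_n\}$-quasi-asymptotically pseudo-contractive mappings. Put $H=H_1\times H_2$, $G(x,y)=Ax-By$ and $V(x,y)=(Tx,Sy)$. Starting from $w_1\in D_1=H$, their scheme is

$$\begin{aligned}
&u_n=w_n-\gamma_nG^*Gw_n,\qquad z_n=\alpha_nw_n+(1-\alpha_n)K_nu_n,\\
&D_{n+1}=\{w\in D_n:\|z_n-w\|^2\le(1+\varepsilon_n)\|w_n-w\|^2\},\\
&w_{n+1}\text{ is a point of }D_{n+1}\text{ nearest to }w_1,
\end{aligned}\tag{1.3}$$

where

$$K_n=(1-\xi)I+\xi V^n((1-\eta)I+\eta V^n),\quad k_n=1+\xi(l_n-1)(1+\eta l_n),\quad \varepsilon_n=(1-\alpha_n)(k_n^2-1).$$

In [7] the set $D_n$ is written as $C_n\times Q_n$. It need not be a product, so we project in $H$. Our counterexamples include the case $H_2=\{0\}$, where it is a product and no interpretation is needed.

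Theorem 3.1 of [7] asserts strong convergence to a point of $\Omega$ when $\sum(l_n-1)<\infty$. Its proof uses the convexity of $D_n$. However, when $\varepsilon_n>0$ and $z_n\ne w_n$, the $n$th cut removes an open ball. This leaves open which sequences $\{l_n\}$ the scheme can tolerate. We prove the following.

* If $\ker A$ is infinite-dimensional, the only sequence that works for all data is $l_n\equiv1$ (Theorem 3.1). No smallness or decay condition that allows some $l_m>1$ can repair [7, Theorem 3.1], even with semi-compactness added.
* Suppose that $H_2=\{0\}$, $A=0$, $\alpha_n\equiv\alpha$ and $l_n\le5/4$. For contractions with a sufficiently small Lipschitz constant, the critical size of $l_n-1$ is of order $(1-(1-\alpha)\xi/2)^n$. Above it, apart from borderline cases, the scheme fails for *every* such linear operator and every starting point with a linearly independent orbit (Theorem 3.3 and Corollary 3.4).
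* In finite dimensions a subsequence always converges to the nearest solution, and finitely many nonconvex cuts do no harm. With infinitely many, some choices of nearest points can diverge (Theorem 3.6 and Example 3.7).

The mechanism is that a ball removed between the starting point and the solution can act as a trap. In infinite dimensions the iterates keep moving into new directions around the ball and never pass it.

To analyse this we lift the cuts to a paraboloid. This lifting, and its exactness in high dimension, are known in quadratic programming [8, 9, 10]. The estimates in Lemmas 2.2 and 2.3 are essentially those of [7], and part (1) of Theorem 3.1 is the standard argument of [4]. We know of no earlier counterexample for (1.2) or (1.3).

## 2 Preliminaries

We write $F(T)$ for the fixed point set of $T$ and $B(c,r)$ for an open ball. We shall use the identity

$$\|\zeta x+(1-\zeta)y\|^2=\zeta\|x\|^2+(1-\zeta)\|y\|^2-\zeta(1-\zeta)\|x-y\|^2. \tag{2.1}$$

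**Definition 2.1.** Let $l_n\ge1$ and $l_n\to1$. A self-mapping $T$ of a Hilbert space is

(I) *uniformly $L$-Lipschitzian* if every $T^n$ is $L$-Lipschitzian;

(II) *$\{l_n\}$-quasi-asymptotically pseudo-contractive* if $F(T)\neq\emptyset$ and, for all $x$, $n$ and $p\in F(T)$,
$$\|T^nx-p\|^2\le l_n\|x-p\|^2+\|T^nx-x\|^2,$$
or equivalently $\langle T^nx-p,x-p\rangle\le\frac{l_n+1}{2}\|x-p\|^2$;

(III) *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$;

(IV) *semi-compact* if every bounded sequence with $x_n-Tx_n\to0$ has a strongly convergent subsequence.

The data of (1.3) are *admissible* if $T$ and $S$ satisfy (I) and (II), $\Omega\ne\emptyset$, and

(C1) $0<\inf\alpha_n\le\sup\alpha_n<1$;

(C2) $\inf\gamma_n>0$ and $\sup_n(\gamma_n\|G\|^2)<2$;

(C3) $0<\xi<\eta$ and $(1+M)\eta+L^2\eta^2<1$, where $M=\sup l_n$.

We consider only admissible data. Then $V$ also satisfies (I) and (II), $\eta<1/2$ and $L\eta<1$. The parameter ranges printed in [7] are slightly different. Our counterexamples allow constant $\alpha_n$ and arbitrarily small constant $\gamma_n,\xi,\eta$, so they meet those conditions too.

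A *run* is a sequence $\{w_n\}$ that obeys (1.3). A run is *trapped* if

$$\sup_n\|w_n-w_1\|<\operatorname{dist}(w_1,\Omega)\qquad\text{and}\qquad\inf_{j\ne n}\|w_j-w_n\|>0 .$$

A trapped run has no strongly convergent subsequence. Its closed convex hull misses $\Omega$, so none of its weak cluster points is a solution.

Put $d_n=z_n-w_n$. The $n$th cut is the inequality $g_n(w)\ge0$, where

$$g_n(w)=\varepsilon_n\|w-w_n\|^2+2\langle w-w_n,d_n\rangle-\|d_n\|^2. \tag{2.2}$$

If $\varepsilon_n>0$, then $g_n(w)=\varepsilon_n(\|w-c\|^2-r^2)$, so the cut removes $B(c,r)$, where

$$c=w_n-\frac{d_n}{\varepsilon_n},\qquad r=\frac{\sqrt{1+\varepsilon_n}}{\varepsilon_n}\|d_n\|. \tag{2.3}$$

If $Gw_n=0$, then

$$d_n=\theta_nb_n,\qquad\theta_n=(1-\alpha_n)\xi,\qquad b_n=V^n((1-\eta)w_n+\eta V^nw_n)-w_n. \tag{2.4}$$

**Lemma 2.2** (cf. [7, Lemma 2.4])**.** *For $x\in H$ and $p\in F(V)$,*
$$\|K_nx-p\|^2\le k_n\|x-p\|^2,\qquad \|K_nx-x\|\ge\xi(1-L\eta)\|V^nx-x\|.$$
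*Moreover, $\Omega$ is closed and convex.*

*Proof.* Let $y=(1-\eta)x+\eta V^nx$ and $\Delta=\|V^nx-x\|$. Then $\|V^ny-V^nx\|\le L\eta\Delta$, which gives the second inequality. By (2.1) and (II),
$$\|y-p\|^2\le(1+\eta(l_n-1))\|x-p\|^2+\eta^2\Delta^2,$$
$$\|y-V^ny\|^2\le(1-\eta)\|x-V^ny\|^2-\eta(1-\eta-L^2\eta^2)\Delta^2 .$$
Applying (II) at $y$ and using (C3), we get
$$\|V^ny-p\|^2\le l_n(1+\eta(l_n-1))\|x-p\|^2+(1-\eta)\|x-V^ny\|^2.$$
One more use of (2.1), with $\xi<\eta$, gives the first inequality.

Let $p=\zeta p_1+(1-\zeta)p_2$ with $p_1,p_2\in F(V)$ and $\zeta\in[0,1]$. By (2.1),
$$\|K_np-p\|^2\le(k_n-1)\zeta(1-\zeta)\|p_1-p_2\|^2\to0.$$
Hence $V^np\to p$, and $Vp=p$ by continuity. So $\Omega=F(V)\cap\ker G$ is convex, and it is clearly closed. ∎

**Lemma 2.3.** *Every run has the following properties, and (1) and (2) also hold for finitely many steps of (1.3).*

(1) *There is $\kappa_0>0$ such that $g_n(p)\ge\kappa_0(\|d_n\|^2+\|Gw_n\|^2)$ for all $n$ and $p\in\Omega$. Hence $\Omega\subset D_n$, and $\|w_n-w_1\|$ is nondecreasing and at most $\operatorname{dist}(w_1,\Omega)$.*

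(2) *$\|d_n\|\le(1+\sqrt{1+\varepsilon_n})\|w_j-w_n\|$ for $j>n$.*

(3) *If $d_n\to0$, then $Gw_n\to0$ and $V^nw_n-w_n\to0$.*

(4) *If the run converges strongly, its limit is $P_\Omega w_1$.*

*Proof.* (1) We have $\|u_n-p\|^2\le\|w_n-p\|^2-\gamma_n(2-\gamma_n\|G\|^2)\|Gw_n\|^2$. By (2.1) and Lemma 2.2,
$$\|z_n-p\|^2\le\alpha_n\|w_n-p\|^2+(1-\alpha_n)k_n^2\|u_n-p\|^2-\frac{\alpha_n}{1-\alpha_n}\|d_n\|^2.$$
Combine these inequalities and use (C1) and (C2).

(2) This follows from $\|z_n-w_j\|\le\sqrt{1+\varepsilon_n}\,\|w_n-w_j\|$.

(3) The run is bounded and $\varepsilon_n\to0$, so $g_n(p)\to0$. By (1), $Gw_n\to0$. Thus $u_n-w_n\to0$ and $K_nu_n-u_n\to0$. Now apply Lemma 2.2 and (I).

(4) If $w_n\to w^*$, then (2), (3) and (I) give $Gw^*=0$ and $V^nw^*\to w^*$. So $w^*\in\Omega$, and $w^*=P_\Omega w_1$ by (1). ∎

For the rest of this section let $w_1=0$. Put $a_k=d_k-\varepsilon_kw_k$ and

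$$\hat g_k(w,t)=g_k(w)+\varepsilon_k(t-\|w\|^2)=\varepsilon_kt+2\langle w,a_k\rangle+g_k(0).$$

These functions are affine on $H\times\mathbb R$. Define

$$\widehat D_{n+1}=\{(w,t):t\ge\|w\|^2,\ \hat g_k(w,t)\ge0\text{ for }k\le n\},\qquad t_{n+1}=\inf\{t:(w,t)\in\widehat D_{n+1}\}.$$

**Lemma 2.4.** *Suppose that $w_1=0,w_2,\dots,w_n$ have been generated by (1.3). There are $\bar w\in H$ with $\|\bar w\|^2\le t_{n+1}$ and $\lambda,\mu_1,\dots,\mu_n\ge0$ such that*

$$\lambda+\sum_{k\le n}\mu_k\varepsilon_k=1,\qquad\lambda\bar w=\sum_{k\le n}\mu_ka_k, \tag{2.5}$$

$$\|w\|^2=t_{n+1}+\lambda\|w-\bar w\|^2+\sum_{k\le n}\mu_kg_k(w)\qquad(w\in H). \tag{2.6}$$

*If $\lambda>0$, then $\bar w$ is the unique point of $D_{n+1}$ nearest to $0$, and $\|\bar w\|^2=t_{n+1}$. If also $d_n\neq0$, then $\mu_n>0$.*

*Proof.* Let $Y=\operatorname{span}\{a_1,\dots,a_n\}$. Replacing $w$ by $P_Yw$ preserves membership in $\widehat D_{n+1}$. So $t_{n+1}$ is the value of a convex program on the finite-dimensional space $Y\times\mathbb R$. By compactness it is attained at some $(\bar w,t_{n+1})$.

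For $p\in\Omega$, the point $(P_Yp,\|p\|^2+1)$ is feasible and satisfies the only nonaffine constraint strictly. Under this condition Kuhn–Tucker multipliers exist [11, Theorems 28.2 and 28.3]. That is, for some $\lambda,\mu_k\ge0$ the function
$$t+\lambda(\|w\|^2-t)-\sum_{k\le n}\mu_k\hat g_k(w,t)$$
is stationary at $(\bar w,t_{n+1})$, and complementary slackness holds. Stationarity is (2.5). The function therefore equals $t_{n+1}+\lambda\|w-\bar w\|^2$ on all of $H\times\mathbb R$. Taking $t=\|w\|^2$ gives (2.6).

If $\lambda>0$, then $t_{n+1}=\|\bar w\|^2$, so $\bar w\in D_{n+1}$. By (2.6) it is the unique nearest point. If in addition $\mu_n=0$, then (2.6) at $w_n$, together with $\|w_n\|\le\|\bar w\|$, gives $w_n=\bar w$. Then $-\|d_n\|^2=g_n(w_n)\ge0$, so $d_n=0$. ∎

Call a run *regular* if one can take $\lambda>0$ at every step. A regular run is the only run from its starting point, and it satisfies $\|w_n\|^2=t_n$ for $n\ge2$.

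**Lemma 2.5.** *Let $w_1=0$ and $p\in\Omega$. Let $X\subset\ker G$ be a closed subspace with $V(X)\subset X$. Let $\Pi$ be an orthogonal projection of $H$ and $W$ a bounded linear operator on its range such that*
$$\Pi(Vw-p)=W\Pi(w-p)\qquad(w\in H).$$
*If $\Pi p,W\Pi p,W^2\Pi p,\dots$ are linearly independent, then (1.3) has a regular run. It lies in $X$, and $d_n\ne0$ for all $n$.*

*Proof.* Say that $v$ has degree $j$ if $\Pi v=P(W)\Pi p$ for a polynomial $P$ of degree $j$. We show inductively that $w_n\in X$ and that $w_n-p$ has degree $n(n-1)$. This is true for $n=1$.

Suppose it is true up to $n$. For $k\le n$, (2.4) gives $d_k\in X$ and
$$\Pi d_k=\theta_k\big(\eta W^{2k}+(1-\eta)W^k-I\big)\Pi(w_k-p).$$
So $d_k$ and $a_k$ have degree $k(k+1)$. In particular $d_n\neq0$, and $a_1,\dots,a_n$ are linearly independent. If $\lambda=0$, the second equation of (2.5) would force all $\mu_k=0$, contradicting the first. Hence $\lambda>0$ and $\mu_n>0$. Thus $w_{n+1}=\lambda^{-1}\sum\mu_ka_k$ lies in $X$, and $w_{n+1}-p$ has degree $n(n+1)$. ∎

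The next lemma is the source of divergence.

**Lemma 2.6.** *Let the numbers $0<c_0\le v_0<1$, $s>0$, $0\le\theta_0<1$ and $0<\varrho<1$ satisfy*

$$v_0^2+s^2<\varrho^2,\qquad(2-\theta_0)s^2>\theta_0(1-v_0)^2, \tag{2.7}$$

*and put $r_0=\sqrt{s^2+(v_0-c_0)^2}$. There is $\omega\in(0,1)$, depending only on these numbers, with the following property. In the setting of Lemma 2.5, let $\Omega=\{p\}$ and $\|p\|=1$. Suppose that for some $N$ with $\varepsilon_N>0$:*

(a) *the $N$th cut removes $B(c,r)$, where $\|c-c_0p\|\le\omega$ and $|r-r_0|\le\omega$;*

(b) *some $v\in D_N$ satisfies $\|v-v_0p\|\le\omega$;*

(c) *$|\theta_n-\theta_0|\le\omega$ and $\|b_n-(p-w_n)\|\le\omega\|p-w_n\|$ for all $n>N$.*

*Then $\|w_n\|\le\varrho$ for all $n$, and the run is trapped.*

*Proof.* The constants in $O(\omega)$ below depend only on the given numbers. Put
$$t=\|v\|^2+r^2-\|v-c\|^2=v_0^2+s^2+O(\omega).$$
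For small $\omega$ we have $\|v\|^2\le t\le\varrho^2$. We claim that $(v,t)\in\widehat D_n$ for all $n>N$.

For $k<N$ we have $\hat g_k(v,t)\ge g_k(v)\ge0$. Also $\hat g_N(v,t)=0$ by the choice of $t$. So the claim holds for $n=N+1$.

Suppose it holds for some $n>N$. Regularity gives $\|w_n\|^2\le t$, and the $N$th cut gives
$$\|w_n-c\|^2\ge r^2=t-2\langle v,c\rangle+\|c\|^2.$$
Hence $2\langle v-w_n,c\rangle\ge t-\|w_n\|^2\ge0$. With $x=v_0p-w_n$, and because $c_0>0$, this yields
$$\langle x,p\rangle\ge-O(\omega). \tag{2.8}$$
The $N$th cut also gives $\|(v_0-c_0)p-x\|^2\ge r_0^2-O(\omega)$. Expanding and using (2.8), we find
$$\|x\|^2\ge s^2-O(\omega). \tag{2.9}$$
Since $p-w_n=x+(1-v_0)p$, it follows from (2.2), (b) and (c) that
$$\begin{aligned}
\theta_n^{-1}\hat g_n(v,t)&\ge2\langle v-w_n,b_n\rangle-\theta_n\|b_n\|^2\\
&=(2-\theta_0)\|x\|^2+2(1-\theta_0)(1-v_0)\langle x,p\rangle-\theta_0(1-v_0)^2+O(\omega).
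\end{aligned}$$
By (2.7)–(2.9) this is positive once $\omega$ is small, independently of $n$. The claim follows.

Thus $\|w_n\|\le\varrho$ for $n>N$, and by monotonicity for all $n$. By (c), $\|d_n\|\ge\theta_n(1-\omega)(1-\varrho)$ for $n>N$. Since $\inf\theta_n>0$ and no $d_n$ vanishes, $\inf\|d_n\|>0$. Lemma 2.3(2) now shows that the run is trapped. ∎

## 3 Main Results

**Theorem 3.1.** *Fix $A$, $B$, sequences $\{\alpha_n\}$, $\{\gamma_n\}$ satisfying (C1) and (C2), and $\{l_n\}\subset[1,\infty)$ with $l_n\to1$.*

(1) *If $l_n=1$ for all $n$, then for all admissible data and every $w_1$ there is exactly one run, and it converges strongly to $P_\Omega w_1$.*

(2) *Suppose that $l_m>1$ for some $m$ and that $\ker A$ is infinite-dimensional. Let $0<\varrho<1$. Then there are $\nu>0$ and uniformly Lipschitzian $\{l_n\}$-quasi-asymptotically pseudo-contractive mappings $T,S$, both demiclosed at zero and semi-compact, with the following property. The set $\Omega$ is a singleton, and for all $0<\xi<\eta\le\nu$ the data are admissible and there is exactly one run from $w_1=0$. This run is trapped, and*
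$$\|w_n-w_1\|\le\varrho\operatorname{dist}(w_1,\Omega)\qquad(n\ge1).$$

*Proof.* In case (1) every $\varepsilon_n$ is zero, so $D_n$ is nonempty, closed and convex. Hence
$$\|w_j-w_n\|^2\le\|w_j-w_1\|^2-\|w_n-w_1\|^2\qquad(j>n).$$
The run is a Cauchy sequence, and Lemma 2.3(4) applies.

The proof of (2) has four steps.

**Step 1.** We construct a finite-dimensional mapping that uses the tolerance $l_m$.

Choose orthonormal vectors $e_0,\dots,e_m,f_0,f_1,\dots$ in $\ker A$. Let $E_0$ and $E$ be the closed spans of the $e_i$ and of the $f_i$, respectively. Put $\beta=\varrho\min\{1/2,(l_m-1)/4\}$. For $\zeta\in[0,1]$ define the arcs
$$\Gamma_j(\zeta)=\zeta e_j\quad(1\le j<m),\qquad\Gamma_m(\zeta)=(1+\beta)\zeta e_0+\zeta(1-\zeta)e_m .$$
They start at $0$, and their points have norm at most $2$. For $0\le i<m$, the point $e_i$ lies on $\Gamma_j$ only if $i=j$.

We can therefore choose $\delta\in(0,1/20)$ with two properties. First, for $0\le i<m$, the closed ball $U_i\subset E_0$ with centre $e_i$ and radius $2\delta$ misses every $\Gamma_j$ with $j\ne i$. Second,
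$$1+\beta+4\delta\le\tfrac{l_m+1}{2}(1-2\delta)^2. \tag{3.1}$$
Let $\phi(r)=\min\{1,\max\{0,2-r/\delta\}\}$ and
$$Rx=\sum_{i=0}^{m-1}\Gamma_{i+1}\big(\phi(\|x-e_i\|)\big),\qquad x\in E_0 .$$

The mapping $R$ is Lipschitzian and vanishes outside the disjoint balls $U_i$. It sends $U_i$ into $\Gamma_{i+1}$, sends $\Gamma_j$ into $\Gamma_{j+1}$ for $j<m$, and sends $\Gamma_m$ to $0$. Thus for $x\in U_i$, the point $R^nx$ lies on $\Gamma_{i+n}$ if $i+n\le m$ and is $0$ otherwise. In particular $R^n=0$ for $n>m$. Moreover,
$$R^nx=\Gamma_n(1)\qquad\text{if }\|x-e_0\|\le\delta\text{ and }1\le n\le m. \tag{3.2}$$

For $x\in U_i$ we have $\|x\|\ge1-2\delta$ and $\langle R^nx,x\rangle\le\langle R^nx,e_i\rangle+4\delta$. The number $\langle R^nx,e_i\rangle$ is zero unless $(i,n)=(0,m)$, in which case it is at most $1+\beta$. By (3.1) and $4\delta\le(1-2\delta)^2$, for all $x\in E_0$,
$$\langle R^nx,x\rangle\le\|x\|^2\quad(n\ne m),\qquad\langle R^mx,x\rangle\le\tfrac{l_m+1}{2}\|x\|^2. \tag{3.3}$$

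**Step 2.** We define the data and show that the run is unique.

Identify $H_1$ with $H_1\times\{0\}$, and let $\Pi_0$ and $\Pi$ be the orthogonal projections onto $E_0$ and $E$. For $\nu\in(0,1)$, define the linear operator $W$ on $E$ by $Wf_i=\nu f_{i+1}$, and put
$$p=-\sqrt{1-\nu^2}\,e_0-\nu f_0,\qquad Tx=p+R\Pi_0(x-p)+W\Pi(x-p),\qquad S=0.$$
Then $\|p\|=1$ and
$$V^nw-p=R^n\Pi_0(w-p)+W^n\Pi(w-p). \tag{3.4}$$
Hence $V^nw\to p$ for all $w$, and $\Omega=F(V)=\{p\}$.

By (3.3) and (3.4), $T$ and $S$ satisfy (II). They satisfy (I) with $L=\max\{1,\operatorname{Lip}R\}^m$. This constant does not depend on $\nu$, so (C3) holds for $0<\xi<\eta\le\nu$ when $\nu$ is small.

Both mappings are weakly sequentially continuous, hence demiclosed at zero. Clearly $S$ is semi-compact. So is $T$, because $R$ has compact range and $I-W\Pi$ is invertible.

Lemma 2.5 applies with $X=E_0\oplus E$. The run from $w_1=0$ is therefore regular and satisfies (2.4).

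**Step 3.** We follow the first $m$ iterations.

All limits in Steps 3 and 4 are taken as $\nu\to0$ and are uniform in $0<\xi<\eta\le\nu$. Note that $p\to-e_0$ and $\theta_n\le\nu$.

Suppose that $n\le m$ and that $w_j\to0$ for $j\le n$. Then $w_j-p\to e_0$ and $(1-\eta)w_j+\eta V^jw_j-p\to e_0$. By (3.2) and (3.4),
$$b_j\to\Gamma_j(1)-e_0\qquad(j\le n). \tag{3.5}$$
If $n<m$, then for every fixed $\zeta\in(0,1)$ and $j\le n$,
$$\theta_j^{-1}g_j(\zeta p)\ge2\langle\zeta p-w_j,b_j\rangle-\theta_j\|b_j\|^2\to2\zeta>0.$$
So $\zeta p\in D_{n+1}$ for small $\nu$, and then $\|w_{n+1}\|\le\zeta$. As $\zeta$ is arbitrary, $w_{n+1}\to0$.

By induction $w_m\to0$, and for each fixed $\zeta\in(0,1)$ we have $\zeta p\in D_m$ when $\nu$ is small. Both statements are trivial if $m=1$. By (3.5), $b_m\to\beta e_0$.

**Step 4.** We show that the $m$th cut is a trap.

We have
$$\varepsilon_m/\theta_m=(l_m-1)(1+\eta l_m)(k_m+1)\to2(l_m-1).$$
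Put $c_0=\beta/(2(l_m-1))$, so that $0<c_0\le\varrho/8$. By (2.3) and Step 3, the $m$th cut removes a ball $B(c,r)$ with $c-c_0p\to0$ and $r\to c_0$. Also $v=c_0p$ lies in $D_m$ for small $\nu$. For $n>m$, (3.4) gives
$$\|b_n-(p-w_n)\|=\|W^n((1-\eta)I+\eta W^n)\Pi(w_n-p)\|\le\nu\|p-w_n\|.$$

The numbers $v_0=s=c_0$ and $\theta_0=0$ satisfy (2.7), and they give $r_0=c_0$. For sufficiently small $\nu$, Lemma 2.6 applies with $N=m$ and proves (2). ∎

**Remark 3.2.** Theorem 3.1(2) refutes [7, Theorem 3.1] for every sequence allowed there other than $l_n\equiv1$. The failure is not caused by overestimating the constants of $T$. By (3.2) and (3.3), the smallest valid constants are $l_n^*=1$ for $n\ne m$ and some $l_m^*\ge1+2\beta$ that does not depend on $\nu$. If these are used in (1.3), then $0<c_0\le1/4$ in Step 4. Lemma 2.6 then applies with $\varrho=1/2$, so the run is still trapped for small $\nu$.

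The mapping in Theorem 3.1 was built for the given sequence $\{l_n\}$. We next consider ordinary contractions. Let $H_2=\{0\}$ and $A=0$, so that $V=T$ and $G=0$. Fix $\{l_n\}$, $\alpha_n\equiv\alpha\in(0,1)$, and $\xi,\eta$ satisfying (C3) with $L=1$. Put

$$\theta=(1-\alpha)\xi,\qquad\sigma_n=1-\frac{\theta}{1+\sqrt{1+\varepsilon_n}},\qquad\tau_n=\prod_{k<n}\sigma_k,\qquad\chi_n=\frac{\varepsilon_n(1-\tau_n)}{\theta\tau_n}. \tag{3.6}$$

These numbers depend only on the parameters. Note that $1/2\le\sigma_n<1$, $\tau_1=1$ and $\chi_1=0$.

**Theorem 3.3.** *In the setting of (3.6), the following hold.*

(1) *If $\sup_n\chi_n<1$, there is $q\in(0,1)$ such that, for every $q$-Lipschitzian $T$ and every $w_1$, there is exactly one run, and it converges strongly to the fixed point of $T$.*

(2) *Suppose that for some $N$ we have $\chi_n<1$ for $n<N$, $\chi_N>1$ and $\varepsilon_N\le\theta$. Then there is $q\in(0,1)$ such that, for every linear $T$ with $\|T\|\le q$ and every $w_1$ with $w_1,Tw_1,T^2w_1,\dots$ linearly independent, there is exactly one run, and it is trapped.*

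*Proof.* Let $T$ be $q$-Lipschitzian with $q<1/4$, and let $p$ be its fixed point. If $w_1=p$, the run is constant. Otherwise we translate and rescale so that $w_1=0$ and $\|p\|=1$. Put $h_n=\|p-w_n\|\le2$. By (2.4),
$$d_n=\theta b_n,\qquad\|b_n-(p-w_n)\|\le q^nh_n. \tag{3.7}$$

**Step 1.** We show that, as long as the iterates are defined,
$$\|w_n\|\le1-(1-4q)\tau_n. \tag{3.8}$$

The positive root of $\varepsilon_n\zeta^2+2\zeta-1$ is $1/(1+\sqrt{1+\varepsilon_n})$. By (2.2) and the Cauchy–Schwarz inequality, the $n$th cut therefore removes only points of the open half-space
$$\langle w-w_n,d_n\rangle<\frac{\|d_n\|^2}{1+\sqrt{1+\varepsilon_n}}.$$
If $h_n>0$, then by (3.7) the distance from $p$ to this half-space is at least
$$\frac{\langle p-w_n,b_n\rangle}{\|b_n\|}-(1-\sigma_n)\|b_n\|\ge\sigma_n\|b_n\|-q^nh_n\ge(1-3q^n)\sigma_nh_n .$$

Let $\pi_n=\prod_{k<n}(1-3q^k)$, so that $\pi_n\ge1-4q$. Suppose that $\|w_k\|\le1-\pi_k\tau_k$ for $k\le n$, which is true for $n=1$. Then $h_k\ge\pi_k\tau_k$ for $k\le n$. So the first $n$ cuts leave intact the closed ball about $p$ of radius $\pi_{n+1}\tau_{n+1}$. Hence $\|w_{n+1}\|\le1-\pi_{n+1}\tau_{n+1}$, and (3.8) follows.

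**Step 2.** We prove (1).

Let $\chi=\sup\chi_n<1$, and suppose that $w_1,\dots,w_n$ are defined. Since $\tau_k\ge2^{1-k}$, we have $q^k\le q\tau_k$. By (3.7) and (3.8), for $k\le n$,
$$\langle a_k,p\rangle\ge\theta(1-\|w_k\|-2q^k)-\varepsilon_k\|w_k\|\ge\tau_k\big(\theta(1-\chi_k)-6q\theta-4q\varepsilon_k\big).$$
As $\{\varepsilon_k\}$ is bounded, we can fix $q$ so small that the right side is at least $\theta(1-\chi)\tau_k/2$ for every $k$.

The inequalities $\chi_k<1$ give $\varepsilon_k\le C\tau_k$, where $C=\max\{\varepsilon_1,\theta/(1-\tau_2)\}$. Hence $\langle a_k,p\rangle\ge\kappa\varepsilon_k$, where $\kappa=\theta(1-\chi)/(2C)>0$.

Apply Lemma 2.4. Since $(p,1)\in\widehat D_{n+1}$, we have $\|\bar w\|\le1$. By (2.5),
$$\lambda\ge\lambda\langle\bar w,p\rangle=\sum_{k\le n}\mu_k\langle a_k,p\rangle\ge\kappa(1-\lambda).$$
Thus $\lambda\ge\kappa/(1+\kappa)$ at every step, and a regular run exists. By (2.6),
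$$\frac{\kappa}{1+\kappa}\|w_j-w_{n+1}\|^2\le\|w_j\|^2-\|w_{n+1}\|^2\qquad(j>n).$$
The run is a Cauchy sequence, and Lemma 2.3(4) proves (1).

**Step 3.** Under the assumptions of (2), we locate $w_N$.

After the normalization, $Tw=p+W(w-p)$, where $W$ is the original linear operator and $p,Wp,W^2p,\dots$ are linearly independent. By Lemma 2.5, with $X=H$ and $\Pi=I$, the run is regular.

Write $o(1)$ for quantities that tend to zero with $q$, uniformly in $W$ and $p$. We claim that
$$w_n=(1-\tau_n)p+o(1)\qquad(n\le N). \tag{3.9}$$
This holds for $n=1$. Suppose it holds for some $n<N$, and put $\zeta=1-\tau_{n+1}$. By (3.7), $d_n=\theta\tau_np+o(1)$. If $(1-\tau_n)p$ and $\theta\tau_np$ are substituted for $w_n$ and $d_n$ in (2.2), the resulting function vanishes at $\zeta p$. Therefore, uniformly for $\|w\|\le1$,
$$g_n(w)=\varepsilon_n(\|w\|^2-\zeta^2)+2\theta\tau_n(1-\chi_n)(\langle w,p\rangle-\zeta)+o(1).$$
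By (3.8), $\|w_{n+1}\|\le\zeta+o(1)$. Since $g_n(w_{n+1})\ge0$ and $\chi_n<1$, we get $\langle w_{n+1},p\rangle\ge\zeta-o(1)$. These two inequalities give $\|w_{n+1}-\zeta p\|=o(1)$, which proves (3.9).

**Step 4.** We show that the $N$th cut is a trap.

Since $\chi_N>1$, we have $N\ge2$ and $\varepsilon_N>0$. Put
$$v_0=1-\tau_N,\qquad c_0=v_0-\frac{\theta\tau_N}{\varepsilon_N}=v_0\Big(1-\frac1{\chi_N}\Big),\qquad s=\frac{\theta\tau_N}{\sqrt{\varepsilon_N}},\qquad\theta_0=\theta.$$
Then $0<c_0<v_0<1$. Also $s^2=\theta\tau_Nv_0/\chi_N<\tau_Nv_0$, so $v_0^2+s^2<v_0$. From $\varepsilon_N\le\theta$ we get
$$(2-\theta)s^2\ge(2-\theta)\theta\tau_N^2>\theta(1-v_0)^2 .$$
Thus (2.7) holds with $\varrho=\sqrt{v_0}$.

By (2.3), (3.7) and (3.9), the $N$th cut removes a ball with centre $c_0p+o(1)$ and radius $r_0+o(1)$, where $r_0^2=s^2+(v_0-c_0)^2$. For small $q$, Lemma 2.6 therefore applies with $v=w_N$, condition (c) being supplied by (3.7). ∎

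**Corollary 3.4.** *In the setting of (3.6), suppose that $l_n\le5/4$ for all $n$, and put $\sigma=1-\theta/2$.*

(1) *If $l_n-1\le\sigma^{n-1}/4$ for all $n$, the conclusion of Theorem 3.3(1) holds.*

(2) *If $\sum(l_n-1)<\infty$, the sequence $(l_n-1)/\sigma^n$ is unbounded, and no $\chi_n$ equals $1$, the conclusion of Theorem 3.3(2) holds.*

*For fixed $\xi,\eta,\{l_n\}$, the condition that no $\chi_n$ equals $1$ excludes at most countably many $\alpha$. In particular, (2) applies to $l_n=1+1/(4n^2)$ for all but countably many $\alpha$.*

*Proof.* Since $\xi<\eta<1/2$ and $l_n\le5/4$,
$$2(l_n-1)\le\varepsilon_n/\theta=(l_n-1)(1+\eta l_n)(k_n+1)\le3.6\,(l_n-1).$$
In particular $\varepsilon_n\le\theta$. Also $\tau_n\ge\sigma^{n-1}$, so in case (1) we have $\chi_n\le0.9$.

In case (2), $\sigma_n/\sigma=1+O(\varepsilon_n)$ and $\sum\varepsilon_n<\infty$, so $\tau_n=O(\sigma^n)$. Hence $\{\chi_n\}$ is unbounded, and we take the first $N$ with $\chi_N>1$.

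Finally, $\varepsilon_n/\theta$ does not depend on $\alpha$, while each $\sigma_k$ is strictly increasing in $\alpha$. So each $\chi_n$ is either identically zero or strictly monotone in $\alpha$, and it equals $1$ for at most one $\alpha$. ∎

**Remark 3.5.** The independence assumption in Theorem 3.3(2) holds, for example, when $T$ is $q$ times the unilateral shift on $\ell^2$ and $w_1$ is the first basis vector.

The proof of Theorem 3.3(2) also applies to scheme (1.2) with $T_2=I$, $\alpha_n\equiv\alpha\in(0,1)$ and $1\le k_n\to1$. There $\theta=1-\alpha$, $\varepsilon_n=k_n^2-1$ and $b_n=T_1^nx_n-x_n$. The fixed point satisfies every cut because $T_1$ is a contraction, and the degree in Lemma 2.5 increases by $n$ instead of $2n$. Thus (1.2) can be trapped as well. For instance, take $\varepsilon_n=0$ for $n\ne N$ and $\varepsilon_N=\theta$, with $N$ so large that $\tau_N<1/2$.

Our last theorem shows that trapping requires infinite dimension.

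**Theorem 3.6.** *Let $H_1$ and $H_2$ be finite-dimensional and let the data be admissible. Then runs exist from every $w_1$, and every run has a subsequence converging to $P_\Omega w_1$. If $l_n=1$ for all but finitely many $n$, every run converges to $P_\Omega w_1$.*

*Proof.* Nearest points exist because each $D_n$ is closed and nonempty. A run is bounded, so it has no uniformly separated subsequence. By Lemma 2.3(2), $d_n\to0$. By Lemma 2.3(3), $Gw_n\to0$ and $V^nw_n-w_n\to0$.

**Step 1.** We find a cluster point in $\Omega$.

The mappings $V^n$ are equi-Lipschitzian and have a common fixed point. By the Arzelà–Ascoli theorem, some subsequence $V^{m_j}$ converges uniformly on bounded sets. We may assume that $n_j=m_{j+1}-m_j\to\infty$.

Let $w_{n_j+1}\to w^*$ along an infinite set $J$ of indices $j$. Then $Gw^*=0$, and $V^{n_j+1}w^*\to w^*$ along $J$. Let $Z$ be the closure of $\{V^nw^*:n\ge0\}$, which is compact. The compact set $V(Z)$ contains $V^nw^*$ for all $n\ge1$, and hence also $w^*$. So $V(Z)=Z$.

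We can therefore write $w^*=V^{m_j}v_j$ with $v_j\in Z$. Then
$$V^{n_j}w^*-w^*=V^{m_{j+1}}v_j-V^{m_j}v_j\to0 .$$
It follows that $Vw^*=\lim_{j\in J}V^{n_j+1}w^*=w^*$. By Lemma 2.3(1), $w^*=P_\Omega w_1$ and
$$\|w_n-w_1\|\uparrow\|w^*-w_1\|. \tag{3.10}$$

**Step 2.** We show that there is no other cluster point if $\varepsilon_n=0$ for all large $n$.

Suppose that $w'\ne w^*$ is a cluster point. It satisfies every cut, and $\|w'-w_1\|=\|w^*-w_1\|$. Each cut with $\varepsilon_n=0$ keeps the whole segment $[w^*,w']$. For each of the finitely many other cuts, either $d_n=0$ and nothing is removed, or $g_n(w^*)>0$ by Lemma 2.3(1).

Hence the points of the open segment that are close enough to $w^*$ lie in every $D_n$. They are strictly closer to $w_1$ than $w^*$ is, which contradicts (3.10). ∎

**Example 3.7.** In the last assertion of Theorem 3.6, the hypothesis cannot be replaced by geometric decay of $l_n-1$.

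Let $H_1=\mathbb R^d$ with $d\ge2$, $H_2=\{0\}$, $A=0$, $\|p\|=1$ and $Tx=2p-x$. Take $w_1=0$, $\alpha_n=1/2$ and $0<\xi<\eta\le1/10$, and put $\vartheta=\xi(1-\eta)$. Then $d_n=0$ for even $n$, and $d_n=\vartheta(p-w_n)$ for odd $n$.

Choose an odd $N$ with $r_N:=1-(1-\vartheta/2)^{(N-1)/2}\ge1/2$. Let $l_n=1$ for $n<N$ and for even $n$. Then $w_N=r_Np$ and $D_N=\{w:\langle w,p\rangle\ge r_N\}$. For odd $n\ge N$, define $l_n$ and $r_{n+2}$ recursively by
$$\varepsilon_n=\vartheta(1-r_n)/r_n,\qquad r_{n+2}=r_n\sqrt{1+\varepsilon_n}.$$
Since $r_{n+2}-r_n=\vartheta(1-r_n)/(1+\sqrt{1+\varepsilon_n})$, the numbers $r_n$ increase to $1$ geometrically. As $\varepsilon_n\ge\xi(l_n-1)$, we have $l_n-1\le(1-r_n)/r_n\le1$. So (C3) holds and $l_n-1$ decays geometrically.

If $n\ge N$ is odd and $w_n=r_np$, then by (2.3) the $n$th cut removes $B(0,r_{n+2})$. Inductively,
$$D_{n+1}=D_{n+2}=\{w:\langle w,p\rangle\ge r_N,\ \|w\|\ge r_{n+2}\}.$$
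Choose $w_{n+1}$ of norm $r_{n+2}$ with $\langle w_{n+1},p\rangle=r_N$, and then choose $w_{n+2}=r_{n+2}p$. This defines a run. Its odd terms converge to $p$, while its even terms stay at distance at least $1-r_N$ from $p$.

Unlike Theorems 3.1 and 3.3, this example uses the freedom to choose among several nearest points. We have not determined exactly which sequences with infinitely many $l_n>1$ allow divergence in finite dimensions.
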